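# Verifying Temporal Regular Properties of a Two-Rule Term Rewriting System is $\mathbf F_{\varepsilon_0}$-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boyer and Genet verify a term rewriting system by observing only its root steps. They build a finite Kripke structure labelled by tree automata and check it against R-LTL, a linear temporal logic whose predicates are regular sets of terms. Their method handles finite-state systems, and they propose extending it to infinite ones by over-approximation.

We prove a lower bound on the cost of any such extension. We use the convergent system $\{f(g(x,x,y))\to f(x),\ a\to b\}$, a fixed regular set of initial terms, and the safety formulas $\neg(P\,\mathbf U\,\{f(a)\})$, in which only the tree automaton $P$ varies. The reachable terms are recognized by a two-state automaton. Every true formula of this form can be proved on a finite abstraction, and checking these formulas is decidable.

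Nevertheless, the problem is $\mathbf F_{\varepsilon_0}$-hard, and some true formulas of size polynomial in $p$ require abstractions whose automata have at least $F_{\varepsilon_0}(p)$ states. Consequently, Peano arithmetic cannot prove that the abstractions always exist. With two varying predicates, both lower bounds also hold for a left-linear system with four rules and one initial term. We do not prove a matching upper bound.

## 1 Introduction

Our aim is to find out how far temporal verification by tree automata can be pushed beyond finite-state systems. Tree automata completion [9] computes a regular superset of the terms reachable in a term rewriting system (TRS), but forgets the order in which they are reached. Boyer and Genet [3] recover part of this order. They consider the relation $\dashrightarrow$, which performs any number of steps below the root and then one step at the root. They represent it by a finite Kripke structure and check R-LTL formulas on that structure. Their construction starts from finitely many terms, since its Property 2 allows only one term per state of the initial automaton. They leave over-approximations of infinite-state systems as future work.

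For arbitrary systems no extension can be complete, because reachability is undecidable. One would hope to succeed at least when the reachable terms form an effectively regular set, as they do for right-linear monadic systems [16]. The theory of plain reachability encourages this hope. For left-linear systems, equational completion can match any regular over-approximation [11], and closure of a regular language under rewriting is decidable [8].

We study the right-linear monadic system
$$\mathcal R=\{\,f(g(x,x,y))\to f(x),\quad a\to b\,\}$$
and formulas with a single temporal operator. Our contribution has two parts. First, finite abstractions are complete for these formulas, and model checking is decidable (Theorem 1). Second, and mainly, the problem is $\mathbf F_{\varepsilon_0}$-hard (Theorem 3) and the smallest abstractions can have size $F_{\varepsilon_0}(p)$ or more (Theorem 4). This function eventually exceeds every recursive function that Peano arithmetic proves total. The completeness of the method is therefore unprovable in Peano arithmetic, even for these two rules (Theorem 5). The lower bounds do not depend on how the abstraction is computed, and they persist for a left-linear system (Theorem 6).

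The idea is to read $\mathcal R$ backwards. A backward step makes two copies of a term, and each copy may then degrade by turning some $b$'s into $a$'s. A regular predicate can force a choice to be made by degradation, and later copies share that choice. This is enough to choose an element of a set, then an element of that element, and so on. Programs with this ability can compute with ordinals below $\varepsilon_0$.

## 2 Preliminaries

We refer to [1] for rewriting, to [6] for tree automata and to [17] for fast-growing complexity. Tree automata are nondeterministic unless stated otherwise, and we use the same name for an automaton and its language.

**Definition 1 ($\dashrightarrow$, [3]).** We write $u\dashrightarrow v$ if $u$ rewrites to $v$ by zero or more steps below the root followed by one step at the root.

Given a set $E$ of initial terms, R-LTL formulas are read on the $\dashrightarrow$-paths from $E$, with a loop added at terms that have no successor. We only need the formulas $\neg(P\,\mathbf U\,\mathit{Bad})$, where $P$ and $\mathit{Bad}$ are tree automata. A *$P$-path* is a finite $\dashrightarrow$-path whose terms, except possibly the last, belong to $P$. The formula fails exactly when there is a $P$-path from $E$ to $\mathit{Bad}$, which we call a *counterexample*. The added loops play no role.

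**Definition 2 (Finite abstraction).** A *finite abstraction* is a finite Kripke structure $(S,S_0,R,L)$, with a tree automaton $L(q)$ for each state $q$, such that:

- every term of $E$ belongs to $L(q)$ for some $q\in S_0$;
- if $u\in L(q)$ and $u\dashrightarrow v$, then $v\in L(q')$ for some successor $q'$ of $q$.

Its *size* is the total number of states of the automata $L(q)$. It *proves* $\neg(P\,\mathbf U\,\mathit{Bad})$ if it has no path $q_0\dots q_m$ from $S_0$ such that $L(q_i)$ meets $P$ for all $i<m$ and $L(q_m)$ meets $\mathit{Bad}$.

The last condition is the emptiness test of [3, Section 5] for this formula.

**Definition 3 (Invariant).** An *invariant* is a tree automaton $J$ that contains $E$, is disjoint from $\mathit{Bad}$, and contains every $\dashrightarrow$-successor of every term of $J\cap P$.

**Lemma 1.** *A finite abstraction of size $N$ that proves the formula yields an invariant with at most $N$ states. Conversely, an invariant yields a finite abstraction that proves the formula.*

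*Proof.* Take the union of the $L(q_m)$ over all paths $q_0\dots q_m$ from $S_0$ such that $L(q_i)$ meets $P$ for $i<m$. Conversely, take states $1,2,3$ labelled by $J\cap P$, by $J\setminus P$ and by all terms. Let $1$ and $2$ be initial, and use the edges $(1,1),(1,2),(2,3),(3,3)$. ∎

Put $\Omega_0=1$ and $\Omega_{d+1}=\omega^{\Omega_d}$, so that $\varepsilon_0=\sup_d\Omega_d$. Fundamental sequences are defined on Cantor normal forms, with $\lambda$ a limit, by
$$(\gamma+\omega^{\beta+1})(p)=\gamma+\omega^\beta\cdot(p+1),\qquad (\gamma+\omega^\lambda)(p)=\gamma+\omega^{\lambda(p)}.$$
The Hardy functions are
$$H^0(p)=p,\qquad H^{\alpha+1}(p)=H^\alpha(p+1),\qquad H^\lambda(p)=H^{\lambda(p)}(p).$$
Each is monotone in $p$. The fast-growing functions are $F_\alpha=H^{\omega^\alpha}$ for $\alpha<\varepsilon_0$, and $F_{\varepsilon_0}(p)=H^{\Omega_{p+2}}(p)$. The class $\mathbf F_{\varepsilon_0}$ consists of the problems decidable in time $F_{\varepsilon_0}(e(p))$ on inputs of size $p$, where $e$ is computable in time $F_\alpha$ for some $\alpha<\varepsilon_0$.

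We use three known results.

- **Bounded halting** [17, Section 2.3.2]. The halting problem for deterministic Minsky machines $M$ whose counter sum stays at most $F_{\varepsilon_0}(|M|)$ is $\mathbf F_{\varepsilon_0}$-complete.
- **The Kreisel–Wainer theorem** [19, Chapter 4]. Every provably recursive function of Peano arithmetic is eventually smaller than $F_{\varepsilon_0}$.
- **Kruskal's theorem** [14]. In any infinite sequence of finite trees over a finite set of labels, some tree embeds homeomorphically, with labels preserved, in a later one.

## 3 The Existence of Finite Abstractions

The signature consists of a ternary symbol $g$, unary symbols $f,h$ and constants $a,b$. Let $T$ be the set of ground terms without $f$. For the system $\mathcal R$ of the introduction, we fix
$$E=\{f(g(s,s',g(b,b,b)))\mid s,s'\in T\},\qquad \varphi_P=\neg(P\,\mathbf U\,\{f(a)\}).$$

The system terminates and has no critical pairs, so it is convergent. Each term has finitely many descendants. The set of reachable terms is $f(T)$, which two states recognize. Intersecting an invariant with $f(T)$ gives an invariant.

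For $s,t\in T$, write $s\le t$ if $s$ is obtained from $t$ by changing some $b$'s into $a$'s. We then say that $s$ is a *lowering* of $t$. For $t,u\in T$,
$$f(t)\dashrightarrow f(u)\iff t=g(s,s',\ell)\ \text{ for some } s\le u,\ s'\le u,\ \ell\in T. \tag{1}$$

**Theorem 1 (Completeness).** *If $\varphi_P$ holds for $(\mathcal R,E)$, then some finite abstraction proves it. Given $P$, it is decidable whether $\varphi_P$ holds.*

The main step is the following lemma.

**Lemma 2.** *The set $J_0$ of all $t\in T$ such that some $P$-path leads from $E$ to $f(t)$ is regular.*

*Proof.* Take a complete deterministic automaton on $T$ whose state $A(t)$ determines whether $f(t)\in E$ and whether $f(t)\in P$. By induction on the number of $b$'s in $t$, define
$$t\preceq t'\iff A(t)=A(t')\ \text{ and for every } s<t \text{ there is } s'\le t' \text{ with } s\preceq s'.$$
The same induction shows that $\preceq$ is reflexive and that $g$ is monotone for $\preceq$. It also shows that each cone $\{t'\mid t\preceq t'\}$ is regular, because regular sets are closed under finite intersection and under taking descendants by $a\to b$.

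We first show that $u\in J_0$ and $u\preceq u'$ imply $u'\in J_0$, by induction on the length of a path to $f(u)$. For length zero, use $A(u)=A(u')$. Otherwise the last step starts from $f(t)\in P$, where $t=g(s_1,s_2,\ell)$ and $s_1,s_2\le u$. Choose $s_i'\le u'$ with $s_i\preceq s_i'$, and put $t'=g(s_1',s_2',\ell)$. Then $t\preceq t'$, so $t'\in J_0$ and $f(t')\in P$. By (1), $f(t')\dashrightarrow f(u')$.

Next, let $\tau(t)$ be the tree whose root is labelled $A(t)$ and whose immediate subtrees are the $\tau(s)$ for $s<t$. We claim that if $\tau(t)$ embeds in $\tau(t')$, then $t\preceq s'$ for some $s'\le t'$. Indeed, the root is sent to the root of a subtree $\tau(s')$ with $s'\le t'$ and $A(s')=A(t)$. Every $\tau(s)$ with $s<t$ embeds in $\tau(s')$, so induction gives $t\preceq s'$. If moreover $A(t)=A(t')$, it follows that $t\preceq t'$.

By the pigeonhole principle and Kruskal's theorem, every infinite sequence in $T$ therefore has $i<j$ with $t_i\preceq t_j$. So we cannot keep choosing terms of $J_0$ outside the cones of those already chosen. Hence $J_0$ is a finite union of cones. ∎

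*Proof of Theorem 1.* If $\varphi_P$ holds, then $f(J_0)$ is an invariant, and Lemma 1 applies.

For decidability, we enumerate paths and candidate invariants $J\subseteq f(T)$ in parallel, as Pachl [15] does for channel systems. Only the closure test for $J$ needs explanation. Take a complete deterministic automaton whose state $A(t)$ determines membership of $f(t)$ in $J$ and in $P$, and put
$$D(u)=\{A(s)\mid s\le u\}. \tag{2}$$
A subset construction computes $(A(u),D(u))$ bottom-up. By (1), $f(u)$ has a predecessor in $J\cap P$ exactly when there are $q_1,q_2\in D(u)$ and an accessible state $q_3$ such that $g(q_1,q_2,q_3)$ leads to a state corresponding to $J\cap P$. Closure can thus be tested in elementary time. ∎

## 4 From Nested Set Programs to Tree Automata

Let $V_0=\{\emptyset\}$, and let $V_{d+1}$ be the set of finite subsets of $V_d\times\mathbb N$.

**Definition 4 (Nested set program).** A *program* has finitely many registers. Each is either a counter, with values in $\mathbb N$, or a set register of some level $d$, with values in $V_d$. Levels are written in unary. The program is a finite graph of locations whose edges carry the following instructions.

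| Instruction | Effect |
|---|---|
| $r:=0$ | resets $r$ to $0$ or $\emptyset$ |
| $r:=r'$ | copies a register of the same type |
| $i:=i+1$ | increments the counter $i$ |
| $i:=i-1$ | decrements $i$, and blocks if $i=0$ |
| add $(x,i)$ to $X$ | inserts the pair in $X$ |
| pick $(x,i)$ from $X$ | loads any pair of $X$, leaves $X$ unchanged, and blocks if $X=\emptyset$ |

The level of $X$ is one more than that of $x$. The program starts at an initial location with all registers reset. It *accepts* if some run reaches its final location.

**Theorem 2 (Simulation).** *From a program $\Pi$ one can compute in polynomial time a tree automaton $P_\Pi$ such that $\Pi$ accepts if and only if $\varphi_{P_\Pi}$ fails for $(\mathcal R,E)$.*

We first construct $P_\Pi$. Split each decrement of $i$ into an edge "mark $i$" followed by an edge "remove $i$", through a new *intermediate* location. Number the edges from $0$. We may assume that edge $0$ is a reset and is the only edge entering the final location.

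A *label* is a term $h^e(g(c_1,c_2,c_3))$, where $e$ is an edge number and each $c_i$ is $a$ or $b$. It is *dead* if it contains no $b$, *marked* if it contains one, and *fresh* otherwise. The *well-formed* terms are generated by
$$t::=a\mid g(t,t,\text{label}).$$
Such a term is *legal* if the labels along its leftmost branch, read upwards, spell a path from the initial location. The end of this path is the *location* of the term. Lowering preserves legality and location.

**Definition 5 (Register forests).** For each register $r$ and well-formed term $t$, we define a forest $r(t)$. Its nodes are occurrences of labels in $t$, and each node is of one of two kinds, *unit* or *box*. All forests $r(a)$ are empty. For $t=g(s,s',\ell)$ we put $r(t)=r(s)$, with the following exceptions, determined by the instruction of $\ell$.

- For $r:=0$, the forest $r(t)$ is empty.
- For $r:=r'$, we put $r(t)=r'(s')$.
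- For $i:=i+1$, if $\ell$ is not dead, $i(t)$ is $i(s)$ with $\ell$ added as an isolated unit.
- For "add $(x,i)$ to $X$", if $\ell$ is not dead, $X(t)$ is $X(s)$ with one more tree. Its root is the box $\ell$, and its immediate subtrees are the trees of $x(s')$ and $i(s')$.
- For "pick $(x,i)$ from $X$", consider the children of the roots of $X(s')$. The units among them form $i(t)$. The boxes among them, with their descendants, form $x(t)$.

The *value* of a counter forest is its number of units. The value of a set forest contains one pair for each root: the value of the forest rooted at its box children, and the number of its unit children. These values have the types of their registers. A legal term thus has a *configuration*, made of its location and its values.

**Lemma 3.** *Let $t$ be well-formed.*

1. *A label occurrence appears at most once in all the forests of $t$, and dead labels do not appear.*
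2. *If $s\le t$, then each $r(s)$ is obtained from $r(t)$ by deleting subtrees, where occurrences are identified by position.*
3. *Lowering just one label that is a node of $r(t)$ deletes its subtree if the label becomes dead. It makes no other change to the shapes of the forests.*

*Proof.* We use induction on $t$. Each clause of Definition 5 uses each node of the forests of $s$ and $s'$ at most once, and adds $\ell$ only if it is not dead. This gives 1. Deleting subtrees from the inputs of a clause, or making $\ell$ dead, only deletes subtrees from its output. This gives 2. For 3, the case of the top label $\ell$ is immediate. For any other label, observe that a clause which keeps a node keeps its whole subtree unchanged. ∎

**Definition 6 (The predicate).** The set $P_\Pi$ consists of the terms $f(t)$ such that $t$ is legal and, if $t=g(s,s',\ell)$, the following tests hold.

- If $\ell$ says "mark $i$", then $i(t)$ has a marked node.
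- If $\ell$ says "remove $i$", then $i(t)$ has no marked node.
- If $\ell$ picks from $X$, then $X(s')$ has exactly one root.

In particular, $f(a)\in P_\Pi$.

**Lemma 4.** *An automaton for $P_\Pi$ is computable in polynomial time.*

*Proof.* Let $k$ be the largest level. A *query* $\chi$ specifies a register, a depth between $1$ and $k+1$, a kind, and whether to count only marked nodes. Let $\chi(t)$ be the number of nodes so described, roots having depth $1$.

For $t=g(s,s',\ell)$, the number $\chi(t)$ is a sum of at most three contributions: one number $\chi'(s)$, one number $\chi''(s')$, and $1$ for $\ell$. Which contributions occur depends only on $\chi$ and $\ell$. For add and pick, this is because the units at depth $2$ in $X$ correspond to $i$, and the other non-root nodes correspond to $x$, with depth shifted by one.

A nondeterministic automaton can therefore evaluate queries with states $(\chi,\min(\chi(t),2))$, together with states for labels and for well-formed terms. Each test is a condition on one query. Legality is checked in parallel by storing the location. ∎

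Call $t$ *clean* if $f(t)\in P_\Pi$ and its forests have no marked node.

**Lemma 5 (Lifting).** *Suppose that $t$ is clean and that $\Pi$ has a step from the configuration of $t$ to a configuration $C$. Then there are a clean term $t^+$ with configuration $C$ and a $P_\Pi$-path from $f(t^+)$ to $f(t)$. If the step uses edge $0$, then $f(t^+)\in E$.*

*Proof.* All new labels have three $b$'s, which gives the last claim. Let $\ell$ be such a label for the edge used. For a reset, copy, increment or add, take $t^+=g(t,t,\ell)$.

For a pick from $X$, choose a root of $X(t)$ representing the selected pair. Let $s'$ be $t$ with all other roots of $X(t)$ made dead, and take $t^+=g(t,s',\ell)$.

For a decrement of $i$, let $\ell_1,\ell_2$ be the labels of its two halves. Mark one unit of $i(t)$, obtaining $s\le t$, and put $t'=g(s,t,\ell_1)$. Make the marked unit of $i(t')$ dead, obtaining $s''\le t'$, and put $t^+=g(s'',t',\ell_2)$.

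In each case Lemma 3 gives the required values and tests, and (1) gives the path. ∎

*Proof of Theorem 2.* The term $a$ is clean and has the initial configuration. By Lemma 5, an accepting run lifts to a counterexample.

For the converse, let $\sqsubseteq$ be the usual order on counters. On sets, let $X\sqsubseteq Y$ if for each $(x,i)\in X$ there is $(y,j)\in Y$ with $x\sqsubseteq y$ and $i\le j$. By Lemma 3, lowering a term can only decrease its values for $\sqsubseteq$.

Consider a counterexample $f(t_m)\dashrightarrow\dots\dashrightarrow f(t_0)$ with $t_0=a$. We prove by induction on $l$ that, whenever the location of $t_l$ is not intermediate, $\Pi$ can reach it with values that dominate those of $t_l$. By (1), $t_{l+1}=g(s,s',\ell)$ with $s,s'\le t_l$. Since $t_{l+1}$ is legal, the edge of $\ell$ leaves the location of $t_l$.

- Reset, copy, increment and add are monotone, so executing the instruction preserves domination.
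- For a pick, the single pair in the value of $X(s')$ is dominated by a pair in the program's register $X$. The program picks that pair.
- For "mark $i$", the label of $t_{l+2}$ must say "remove $i$". The forest $i(t_{l+1})$ has a marked unit. Lowering cannot make this unit fresh, so it is absent from $i(t_{l+2})$. Hence $i$ is strictly smaller in $t_{l+2}$ than in $t_l$, and no other value is larger. The program can execute the decrement.

Since $f(t_m)\in E$, the location of $t_m$ is final. ∎

**Example 1.** Let edge $1$ be $i:=i+1$, leaving the initial location, and let it be followed by edge $2$, "mark $i$". The term $t_1=g(a,a,h(g(b,b,b)))$ stores one unit in $i$. The term
$$t_2=g\big(g(a,a,h(g(b,a,a))),\ t_1,\ h^2(g(b,b,b))\big)$$
stores one marked unit. One step $a\to b$ makes its first two arguments equal, so $f(t_2)\dashrightarrow f(t_1)$.

## 5 Computing with Ordinals

Programs cannot test a counter for zero, and they have no instruction to remove an element from a set or to check that all its elements have been visited. We show that they can still produce and verify very large numbers.

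For $\alpha=\omega^{\alpha_1}+\dots+\omega^{\alpha_m}$ with $\alpha_1\ge\dots\ge\alpha_m$, put $\alpha[l]=\alpha_l$ for $1\le l\le m$, and $\alpha[l]=-1$ for $l>m$. Ordinals are ordered as these sequences are ordered lexicographically. The *width* is defined by $\nu(0)=0$ and
$$\nu(\alpha)=\max(m,\nu(\alpha_1),\dots,\nu(\alpha_m)).$$
By induction on $d$, the set $O(d,n)=\{\alpha<\Omega_d\mid\nu(\alpha)\le n\}$ is finite.

**Definition 7 (Ordinal of a set).** For $X\in V_d$, the ordinal $o(X)<\Omega_d$ is given by
$$o(X)[l]=\max\big(\{-1\}\cup\{o(x)\mid (x,i)\in X,\ i\ge l\}\big)\qquad(l\ge1).$$

The right-hand side is non-increasing in $l$, so every set denotes an ordinal.

**Example 2.** The set $\bar m=\{(\emptyset,m)\}$ denotes $m$. The set $\{(\bar2,1),(\bar1,3)\}$ denotes $\omega^2+\omega\cdot2$.

In programs, `repeat` runs its body any number of times, possibly zero. The macro `i :≤ e` gives $i$ any value at most $e$. Here $e$ is a minimum or sum of counters, $2n$, $\lfloor n/2\rfloor$ or $\infty$. It is implemented by copying the operands, resetting $i$, and running loops that decrement the copies and increment $i$.

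The macro `take (x,i) from X` is a pick followed by `i :≤ i`. With $\alpha=o(X)$, it has two properties.

- Every outcome satisfies $o(x)\le\alpha[l]$ for $1\le l\le i$.
- Whenever $\alpha[l]\ge0$, some outcome has $i=l$ and $o(x)=\alpha[l]$.

We now define procedures for each level. They share a counter $n$. All other registers are private, and arguments are copied. At level $0$, Less and Next block and Min returns $\emptyset$. At level $d+1$ they are as follows, with $X,Y,Z$ of level $d+1$ and $x,y,z$ of level $d$.

```
Cut[d+1](X,j):
    Z := ∅
    repeat { take (x,i) from X;  i :≤ min(i,j);  add (x,i) to Z }
    return Z

Less[d+1](X):
    take (y,j) from X;  j := j-1;  Z := Cut[d+1](X,j)
    repeat { z := Less[d](y);  i :≤ ∞;  add (z,i) to Z }
    return Z

Min[d+1](X,Y):
    optionally X := Less[d+1](X)
    optionally Y := Less[d+1](Y)
    Z := ∅
    repeat { take (x,i) from X;  take (y,j) from Y
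             z := Min[d](x,y);  i :≤ min(i,j,n);  add (z,i) to Z }
    return Z

Next[d+1](X):
    either z := ∅  or { take (y,m) from X;  n :≤ min(n,m);  z := Next[d](y) }
    either j := 0  or { take (x,j) from X;  z := Min[d](x,z) }
    Z := Cut[d+1](X,j);  i := j;  i := i+1;  add (z,i) to Z
    return Z
```

The call graph is acyclic. Each call site has its own counter, which is incremented before the call and must be decremented to return to that site. The procedures up to level $k$ thus form a program of size polynomial in $k$.

**Lemma 6.** *Let $\alpha$, and $\beta$ for Min, be the ordinals of the arguments at level $d$.*

1. *The ordinals that Less can return are exactly those $\gamma<\alpha$. It does not change $n$.*
2. *The ordinals that Min can return are exactly those $\gamma\le\min(\alpha,\beta)$ with $\nu(\gamma)\le n$. It does not change $n$.*
3. *Next never increases $n$. If it returns $\gamma$ and ends with $n=n'$, then every $\delta\in O(d,n')$ with $\delta<\gamma$ satisfies $\delta\le\alpha$.*
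4. *If $\alpha<\gamma$ are consecutive in $O(d,n)$, then Next can return $\gamma$ without changing $n$.*

*Proof.* Level $0$ is immediate, as are the claims on $n$ in 1–3. Assume the lemma at level $d$ and consider level $d+1$. A result $\gamma$ of Cut has at most $j$ terms and satisfies $\gamma[l]\le\alpha[l]$ for $l\le j$. Some run attains equality for all these $l$.

*Claim 1.* After the decrement, $o(y)\le\alpha[j+1]$. Each $z$ added by the loop has $o(z)<o(y)$. The result $\gamma$ therefore satisfies $\gamma[l]\le\alpha[l]$ for $l\le j$ and $\gamma[j+1]<\alpha[j+1]$. Hence $\gamma<\alpha$.

Conversely, let $\gamma<\alpha$ first differ from $\alpha$ at index $j+1$. Take $y$ at that index with $o(y)=\alpha[j+1]$, and let Cut keep the first $j$ terms. For each $l>j$ with $\gamma[l]\ge0$, add a pair $(z,l)$ with $o(z)=\gamma[l]$. Induction allows this because $\gamma[l]<o(y)$.

*Claim 2.* At every index, the result is at most the sequences of both $X$ and $Y$, whose ordinals are at most $\alpha$ and $\beta$. It has at most $n$ terms, and each exponent has width at most $n$ by induction. Conversely, given $\gamma$, use Claim 1 where necessary to bring both arguments down to $\gamma$. For each $l$ with $\gamma[l]\ge 0$, the loop can then add a pair $(z,l)$ with $o(z)=\gamma[l]$.

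*Claim 3.* Let $\zeta$ be the final value of $o(z)$. If $j\ge1$, then $\zeta\le\alpha[j]$ by the call to Min. Thus $\gamma$ has $j+1$ terms, with $\gamma[l]\le\alpha[l]$ for $l\le j$ and $\gamma[j+1]=\zeta$.

Let $\delta<\gamma$ have width at most $n'$. If $\delta$ first differs from $\gamma$ at an index at most $j$, then $\delta<\alpha$. Otherwise $\delta[l]\le\alpha[l]$ for $l\le j$, and $\delta[l]<\zeta$ for $l>j$.

Consider $l>j$ with $\delta[l]\ge0$. Then $\zeta>0$, so Next was called on $y$, returned at least $\zeta$, and ended with $n=n'$. By induction, $\delta[l]\le o(y)$. Since $l\le n'\le m$, we also have $o(y)\le\alpha[l]$. Hence $\delta[l]\le\alpha[l]$ for every $l$.

*Claim 4.* If $\alpha$ has fewer than $n$ terms, then $\gamma=\alpha+1$. Choose $z=\emptyset$, let $j$ be the number of terms of $\alpha$, and let Cut keep them all.

Suppose now that $\alpha$ has exactly $n$ terms. Let $j+1\le n$ be the first index at which $\gamma$ differs from $\alpha$. No element of $O(d+1,n)$ lies between them, which has three consequences.

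- The ordinal $\gamma$ has exactly $j+1$ terms. Otherwise the sum of its first $j+1$ terms would lie between $\alpha$ and $\gamma$.
- The exponents $\alpha[j+1]<\gamma[j+1]$ are consecutive in $O(d,n)$. Otherwise we could lower the last exponent of $\gamma$ and stay above $\alpha$.
- We have $\alpha[j+1]=\alpha[n]$. Otherwise $\alpha[l]>\alpha[l+1]$ for some $j<l<n$, and the exponents $\alpha[1],\dots,\alpha[l],\alpha[l]$ would give an ordinal in between.

Take $(y,m)$ with $m=n$ and $o(y)=\alpha[n]$, and keep $n$ unchanged. By induction the recursive call can return $\gamma[j+1]$. If $j\ge1$, take $(x,j)$ with $o(x)=\alpha[j]\ge\gamma[j+1]$, so that Min can preserve this value. Letting Cut keep the first $j$ terms gives $\gamma$. ∎

For $\alpha<\varepsilon_0$, define
$$\Phi(\alpha,n)=\max\big(\{n\}\cup\{\Phi(\beta,2n)\mid\beta<\alpha,\ \nu(\beta)\le n\}\big).$$
The maximum is over a finite set. The function is monotone in $\alpha$ by definition, and monotone in $n$ by induction on $\alpha$. For $p\ge1$, put $B_p=\Phi(\Omega_{p+2},2^{p+1})$.

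**Lemma 7.** $B_p\ge2^{F_{\varepsilon_0}(p)}$.

*Proof.* We show by induction on $\alpha$ that, for all $p$, the bound $\nu(\alpha)\le2^p$ implies $\Phi(\alpha,2^{p+1})\ge2^{H^\alpha(p)}$. This is clear for $\alpha=0$. Otherwise let $\beta$ be the predecessor of $\alpha$, or $\alpha(p)$ if $\alpha$ is a limit. The definition of fundamental sequences gives $\nu(\beta)\le\nu(\alpha)+p\le2^{p+1}$. Hence
$$\Phi(\alpha,2^{p+1})\ge\Phi(\beta,2^{p+2})\ge2^{H^\beta(p+1)}\ge2^{H^\alpha(p)}.$$
Apply this to $\Omega_{p+2}$, which has width $1$. ∎

**Lemma 8.** *In time polynomial in $p$, one can construct program fragments $\mathrm{Up}_p$ and $\mathrm{Down}_p$ with the following properties. The largest value of $n$ with which $\mathrm{Up}_p$ can finish is $B_p$. The fragment $\mathrm{Down}_p$ can finish if and only if it starts with $n\ge B_p$.*

*Proof.* Let $k=p+3$, $\alpha_0=\Omega_{k-1}$ and $n_0=2^{p+1}$. The fragments are:

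```
Up:    X := a set denoting α₀;  n :≤ n₀
       repeat { X := Less[k](X);  X := Min[k](X,X);  n :≤ 2n }

Down:  X := ∅
       repeat { n :≤ ⌊n/2⌋;  X := Next[k](X) }
       check o(X) ≥ α₀;  check n ≥ n₀
```

The initial set is obtained from $\emptyset$ by applying $x\mapsto\{(x,1)\}$ exactly $k$ times. The first check makes $k$ nested picks and decrements each index obtained. It can succeed exactly when $o(X)\ge\Omega_{k-1}$, since $\alpha\ge\Omega_{d+1}$ is equivalent to $\alpha[1]\ge\Omega_d$. The counter is initialized by setting it to $1$ and executing `n :≤ 2n` exactly $p+1$ times. It is checked by $p+1$ halvings and a decrement.

No iteration of either loop increases $\Phi(o(X),n)$. An iteration of Up leads from $(\alpha,n)$ to $(\beta,n')$ with $\beta<\alpha$, $\nu(\beta)\le n$ and $n'\le2n$, so $\Phi(\beta,n')\le\Phi(\alpha,n)$. An iteration of Down leads from $(\alpha,n)$ to $(\gamma,n')$ with $2n'\le n$. By Lemma 6(3), each $\delta$ in the maximum defining $\Phi(\gamma,n')$ is at most $\alpha$, so $\Phi(\gamma,n')\le\Phi(\alpha,n)$.

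Since $n\le\Phi(\alpha,n)$, Up finishes with $n\le B_p$. Since $\Phi(0,n)=n$, Down can finish only from $n\ge B_p$.

Conversely, put $n_l=2^ln_0$. While $\alpha_l>0$, let $\alpha_{l+1}$ be the largest element of $O(k,n_l)$ below $\alpha_l$. By monotonicity, $\Phi(\alpha_l,n_l)=\Phi(\alpha_{l+1},n_{l+1})$, so the sequence ends at $(0,B_p)$. Up can follow it by Lemma 6(1,2). Moreover $\alpha_l\in O(k,n_l)$, so $\alpha_{l+1}$ and $\alpha_l$ are consecutive in that set. By Lemma 6(4), Down can retrace the sequence, discarding any excess of $n$ at the first halving. ∎

## 6 Lower Bounds for R-LTL properties

**Theorem 3 (Hardness).** *For the fixed pair $(\mathcal R,E)$, deciding whether $\varphi_P$ holds for a given tree automaton $P$ is $\mathbf F_{\varepsilon_0}$-hard.*

*Proof.* Let $M$ be an instance of bounded halting, of size $p$, with counters initially zero. Our program runs $\mathrm{Up}_p$ and then simulates $M$, using $n$ as a budget. Each increment of a counter of $M$ decrements $n$, and each decrement increments $n$. The zero branch of a test is simulated by resetting the tested counter. When the simulation halts, the program assigns to $n$ any value at most the sum of $n$ and the counters of $M$, and runs $\mathrm{Down}_p$.

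This sum starts at most $B_p$ and is never increased by a simulated instruction. It decreases exactly when a zero branch is taken wrongly. By Lemma 8, an accepting run ends the simulation with sum at least $B_p$. Its simulation is therefore faithful, and $M$ halts. Conversely, if $M$ halts, the budget $B_p\ge F_{\varepsilon_0}(p)$ suffices and the program accepts. We conclude by Theorem 2, as $\mathbf F_{\varepsilon_0}$ is closed under complement. ∎

The next theorem bounds the abstraction itself, so it applies even if the abstraction is supplied by the user.

**Theorem 4 (Size of abstractions).** *In time polynomial in $p$, one can construct a tree automaton $P_p$ such that $\varphi_{P_p}$ holds for $(\mathcal R,E)$ and every invariant for it has at least $F_{\varepsilon_0}(p)$ states. Hence finite abstractions proving $\varphi_{P_p}$ exist, and all have size at least $F_{\varepsilon_0}(p)$.*

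*Proof.* Write $B=B_p$. Let $P_p=P_\Pi$ for the following program $\Pi$, in which $i,j$ are new counters and $*$ names a location.

```
       Up;  n := n-1
       repeat { n := n-1;  i := i+1 }
  *    j := i
       n :≤ n+j;  Down
```

Down starts with $n\le B-1$. So $\Pi$ does not accept, and $\varphi_{P_p}$ holds.

For each $0\le m<B$, the program can reach $*$ with $n=m$ and $i=B-1-m$. Lemma 5 gives a clean term $u_m$ with such a configuration, and a $P_p$-path from $f(u_m)$ to $f(a)$. Let $\ell$ be a fresh label for the edge $j:=i$. For $m<m'<B$, put
$$w=g(u_m,u_m,\ell),\qquad v=g(u_{m'},u_m,\ell).$$
Both terms are clean. Let $J$ be an invariant. A $P_p$-path leads from $f(w)$ through $f(u_m)$ to $f(a)$, so $f(w)\notin J$.

In $v$, the counter $n$ comes from the first argument and $j$ comes from the second. Its configuration has $n+j=m'+B-1-m\ge B$, so the program can reach the final location from it. Lemma 5 gives a $P_p$-path from $E$ to $f(v)$. Thus $f(v)\in J$.

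It follows that $u_0,\dots,u_{B-1}$ reach pairwise different sets of states in $J$. So $J$ has at least $\log_2B\ge F_{\varepsilon_0}(p)$ states, by Lemma 7. The last claim follows from Theorem 1 and Lemma 1. ∎

By Lemma 1 and the elementary closure test of Section 3, the completeness part of Theorem 1 can be written as a $\Pi^0_2$ sentence:

> **(C)** For every tree automaton $P$, the formula $\varphi_P$ has either a counterexample or an invariant contained in $f(T)$.

**Theorem 5 (Unprovability).** *The sentence* (C) *is true and is not provable in Peano arithmetic.*

*Proof.* It is true by Theorem 1. Let $W(p)$ be the least code of a counterexample or such an invariant for $\varphi_{P_p}$. We use a standard coding, in which the code of an automaton is at least its number of states. The map $p\mapsto P_p$ is primitive recursive, so a proof of (C) would make $W$ provably recursive. But Theorem 4 gives $W(p)\ge F_{\varepsilon_0}(p)$ for all $p\ge1$, contradicting the Kreisel–Wainer theorem. ∎

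Completion is usually applied to left-linear systems, and [3] starts from finitely many terms. Imposing both restrictions does not remove the lower bounds. Add a constant $c$, and let
$$\mathcal R'=\{\,f(x)\to f(g(x,x,c)),\quad c\to h(c),\quad c\to g(b,b,b),\quad b\to a\,\}.$$

**Theorem 6 (Left-linear case).** *For $\mathcal R'$ and the single initial term $f(g(a,a,c))$, checking $\neg(P'\,\mathbf U\,\mathit{Bad})$ for given automata $P'$ and $\mathit{Bad}$ is $\mathbf F_{\varepsilon_0}$-hard. For each $p\ge 1$, some such formula of size polynomial in $p$ is proved by a finite abstraction, but by none of size less than $F_{\varepsilon_0}(p)$.*

*Proof.* Write $\langle t\rangle=f(g(t,t,c))$. For $t,t'\in T$, the successors of $f(g(t,t',c))$ are the terms $\langle g(s,s',\ell)\rangle$, where $s\le t$, $s'\le t'$ and $\ell$ is a descendant of $c$. Every label is such a descendant. Given $P=P_\Pi$, put
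$$P'=\{f(g(t,t',c))\mid t,t'\in T,\ f(t)\in P\},$$
and let $\mathit{Bad}$ be the subset of $P'$ in which $f(t)\in E$. For $f(t),f(u)\in P$, equation (1) gives
$$\langle u\rangle\dashrightarrow_{\mathcal R'}\langle t\rangle\iff f(t)\dashrightarrow_{\mathcal R}f(u).$$
The counterexamples from $\langle a\rangle$ thus correspond to the reversed counterexamples to $\varphi_P$. Hardness follows from the reduction in Theorem 3.

Now let $P=P_p$, and take $v,w$ as in the proof of Theorem 4. An invariant for $\mathcal R'$ must contain $\langle w\rangle$ and exclude $\langle v\rangle$. It therefore distinguishes all the $u_m$, which gives the size bound.

It remains to show that an invariant exists. Let $J$ be an invariant for $\varphi_P$, and define $A$ and $D$ from $J$ and $P$ as in (2). Let $J'$ consist of all terms outside $P'$, together with the terms $f(g(t,t',c))\in P'$ such that $f(t)\notin J$ and $D(t)=D(t')$. This set is regular, contains $\langle a\rangle$ and is disjoint from $\mathit{Bad}$.

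Suppose that $f(g(t,t',c))\in J'\cap P'$ has a successor $\langle g(s,s',\ell)\rangle$ outside $J'$. Then $f(g(s,s',\ell))\in J\cap P$. Since $D(t)=D(t')$, some $s''\le t$ has $A(s'')=A(s')$. Hence $f(g(s,s'',\ell))\in J\cap P$. Its $\mathcal R$-successor $f(t)$ then belongs to $J$, a contradiction. ∎

## 7 Conclusion, Discussion

Regularity of the reachable terms gives very little control over temporal verification. For the two rules of $\mathcal R$, two states describe all reachable terms, yet proving one safety formula can require $F_{\varepsilon_0}(p)$ states. This leaves the finite-state method of [3] untouched, but it applies to every extension that covers $(\mathcal R,E)$. The hidden steps below the root are essential. Without $a\to b$, the predecessors of $f(u)$ are just the terms $f(g(u,u,\ell))$, and a search through the states of a deterministic automaton decides $\varphi_P$.

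Regular constraints on individual rewrite steps are studied in [13], and temporal properties of ground rewriting in [21]. Here a predicate sees nothing between two root steps, and decidability rests on that restriction.

The scheme of Theorem 3, which computes a budget weakly and verifies it by an inverse computation, is due to Urquhart [22], Chambart and Schnoebelen [5], and Schnoebelen [18]. It was carried to $\varepsilon_0$ for priority channel systems [12] and nested counter systems [7, 2]. The closest construction is that of Balasubramanian and Schmidt [2], who also build ordinal procedures level by level. Their machines can update and remove an individual subtree, whereas our programs can only read an element. The definition of $\Phi$ follows the norm-based hierarchies of Buchholz, Cichon and Weiermann [4]. Freund [10] uses a related coding of ordinals below $\varepsilon_0$ by hereditarily finite sets.

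We have not determined the exact complexity of the problem. Lemma 2 only needs maps between labelled trees that preserve labels and ancestry. The order types of such preorders are expressed with Veblen functions [20], so the complexity may lie above $\mathbf F_{\varepsilon_0}$.

## References

1. F. Baader, T. Nipkow. *Term Rewriting and All That*. Cambridge University Press, 1998.
2. A. R. Balasubramanian, F. Schmidt. The complexity of nested reset counter systems. LICS 2026. arXiv:2605.14850.
3. B. Boyer, T. Genet. Verifying temporal regular properties of abstractions of term rewriting systems. EPTCS, 2010. arXiv:1003.4803.
4. W. Buchholz, A. Cichon, A. Weiermann. A uniform approach to fundamental sequences and hierarchies. *Math. Logic Quarterly* 40, 1994.
5. P. Chambart, Ph. Schnoebelen. The ordinal recursive complexity of lossy channel systems. LICS 2008.
6. H. Comon et al. *Tree Automata Techniques and Applications*. 2007.
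7. N. Decker, D. Thoma. On freeze LTL with ordered attributes. FoSSaCS 2016.
8. B. Felgenhauer, R. Thiemann. Reachability, confluence, and termination analysis with state-compatible automata. *Information and Computation* 253, 2017.
9. G. Feuillade, T. Genet, V. Viet Triem Tong. Reachability analysis over term rewriting systems. *J. Automated Reasoning* 33, 2004.
10. A. Freund. On the logical strength of the better quasi order with three elements. *Trans. AMS* 376, 2023.
11. T. Genet. Completeness of tree automata completion. FSCD 2018.
12. C. Haase, S. Schmitz, Ph. Schnoebelen. The power of priority channel systems. *Logical Methods in Computer Science* 10(4), 2014.
13. F. Jacquemard, Y. Kojima, M. Sakai. Controlled term rewriting. FroCoS 2011.
14. J. B. Kruskal. Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture. *Trans. AMS* 95, 1960.
15. J. Pachl. Protocol description and analysis based on a state transition model with channel expressions. PSTV 1987.
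16. K. Salomaa. Deterministic tree pushdown automata and monadic tree rewriting systems. *J. Computer and System Sciences* 37, 1988.
17. S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Trans. Computation Theory* 8(1), 2016. arXiv:1312.5686.
18. Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. MFCS 2010.
19. H. Schwichtenberg, S. S. Wainer. *Proofs and Computations*. Cambridge University Press, 2012.
20. I. Smirnov. Maximal order type and width of the h-preorder on finite labeled trees. arXiv:2610.12513, 2026.
21. A. W. To, L. Libkin. Algorithmic metatheorems for decidable LTL model checking over infinite systems. FoSSaCS 2010.
22. A. Urquhart. The complexity of decision procedures in relevance logic II. *J. Symbolic Logic* 64, 1999.
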